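\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newenvironment{Proof}{\noindent{\bfseries Proof. }}{\hfill$\square$\medskip\par}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\br}{\boldsymbol{\rho}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Averaging small random least-squares problems:\\ sharp variance and consistency down to nearly square subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

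\begin{document}
\maketitle

\begin{abstract}
Champagnat, Chipot and Faou approximate a least-squares problem with $n$ unknowns by averaging the solutions of random subsystems of $m$ equations. We determine the leading behavior of this algorithm for independent sub-Gaussian entries and $n+2\le m=O(n)$. For an arbitrary target function with residue $\rho\in L^p$, $p>2$, the variance is $O(n/(m-n))$. Its leading term is $n\|\rho\|_2^2/(m-n)$ whenever $m-n\to\infty$, however slowly. For symmetric entries we also identify the leading term of the consistency error, which is of order $n^{-1/2}$. No conditioning is needed if the entries have a bounded density. For $m=2n$, the bound on the cost drops from $n^5\log n$ to $n^3\log n$, and the consistency bound from $n$ to $n^{-1/2}$.
\end{abstract}

\section{Introduction}

Atomic charges are commonly obtained by fitting an electrostatic potential on a large grid. The statistical analysis of distributed multipoles \cite{CAM} replaces this fit by many small ones, drawn at random. Champagnat, Chipot and Faou \cite{CCF} turned this idea into a general method. One draws $m$ independent points, solves the resulting $m\times n$ least-squares problem, and averages the solution $\beta$ over many draws. The variance of $\beta$ governs the cost of the method. The distance from $\E\beta$ to the true solution $\alpha$, called the consistency error, limits its accuracy.

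The main estimates of \cite{CCF} concern matrices with independent Gaussian or sub-Gaussian entries. Write $k=m-n$, and let $\rho$ be the residue. In the Gaussian (Wishart) case, the variance is shown to be finite if $\rho\in L^p$ and $k>(p+2)/(p-2)$. For bounded residues it is $O(nm^3/k^2)$, and the consistency error is $O(n)$ when $m=2n$. The sub-Gaussian case is treated by discarding ill-conditioned draws. The authors point out that their argument cannot dispense with this step.

Part of the loss in these bounds is easily recovered: deleting one equation gives a variance of order at most $m^2/k^2$ for Gaussian entries and $k\ge3$. The real difficulty is that $\rho$ is an arbitrary function of the very points that generate the matrix. It could therefore align with the smallest singular directions. We show that this has no effect on the leading term of the variance. The paper makes two contributions.
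\begin{itemize}
\item We prove a comparison inequality, valid for every distribution of the points, between a deterministic residue and a residue with random signs (Lemma~\ref{lem:comp}). It yields a variance bound in the general setting of \cite{CCF}.
\item We analyze the sub-Gaussian case for all $k\ge2$ and $p>2$ (Theorem~\ref{thm:main}). The variance is
\[
\frac nk\Big(\|\rho\|_2^2+O(k^{-1/12})\|\rho\|_p^2\Big).
\]
The consistency error is $O(\sqrt n/k)\|\rho\|_p$. For symmetric entries with fourth moment $\kappa$, and $k\ge5$, its worst-case value is
\[
\frac{\sqrt n}{m}\Big(\sqrt{\kappa-1}+O(k^{-1/2})\Big)\|\rho\|_2 .
\]
\end{itemize}

Several later works address the same quantities. Mourtada \cite{Mou} bounds the expected risk of misspecified least squares without conditioning, when $m$ exceeds a sufficiently large multiple of $n$. His leading term is sharp as $n/m\to0$. When $n/m$ tends to a constant other than $1$, Hastie {\em et al.} \cite{HMRT} obtain exact limits for a residue generated by omitted features. Misiakiewicz and Saeed \cite{MS} give high-probability equivalents for ridge regression with general targets. Their error bounds deteriorate as the regularization, explicit or implicit, vanishes.

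Concerning consistency, Garg, Tan and Derezi\'nski \cite{GTD} obtain the order $\sqrt n/m$, up to logarithms, for sufficiently dense sketches with $m\ge Cn$. The leading term in Theorem~\ref{thm:main}(c) is the classical second-order bias of least squares. It is used for averaging in \cite{RN}, and is estimated for $n=o(m^{2/3})$ in \cite{CKR}. The bias can also be removed by abandoning independent sampling \cite{DWH}, whereas we leave the algorithm unchanged.

The expressions for the two leading terms are thus familiar. What is new, to our knowledge, is that they hold in expectation, for arbitrary targets and non-Gaussian entries, as soon as $m-n\to\infty$, and that the orders are already correct when $m-n$ is bounded.

\section{Mathematical setting}

\subsection{The problem and the algorithm}

Let $(\Omega,\mu)$ be a probability space, let $f\in L^2(\mu)$, and let $\gamma=(\gamma_1,\dots,\gamma_n)$ be linearly independent functions in $L^2(\mu)$. For $a\in\R^n$ put $\rho(a)=f-\langle a,\gamma\rangle$. We denote by $\alpha$ the minimizer of $\|\rho(a)\|_2$ and write $\rho=\rho(\alpha)$. This function is orthogonal to every $\gamma_j$.

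Draw $X^{(1)},\dots,X^{(m)}$ independently with law $\mu$. For a function $g$, write $g_i=g(X^{(i)})$ and $\mathbf g=(g_i)_{i\le m}$. Set
\[
\Gamma_{ij}=\gamma_j(X^{(i)}),\qquad A=\Gamma^T\Gamma,\qquad \beta=A^{-1}\Gamma^T\mathbf f,\qquad \delta=\beta-\alpha=A^{-1}\Gamma^T\br .
\]
Given a threshold $\sigma\ge0$, a draw is kept on the event $\Ec=\{\lambda_{\min}(A)>\sigma\}$. We write $\E^\sigma$ and $\Cov^\sigma$ for the expectation and covariance given $\Ec$, and $\bar\beta^\sigma=\E^\sigma\beta$. The algorithm returns the mean $\bar\beta^\sigma_N$ of $N$ independent accepted draws, so that
\begin{equation}\label{eq:mse}
\E|\bar\beta^\sigma_N-\alpha|^2=\frac1N\Tr\Cov^\sigma(\beta)+|\bar\beta^\sigma-\alpha|^2 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for $L^q$ norms. The index $\sigma$ is omitted when $\sigma=0$.

\subsection{Projections}

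Let $k=m-n$ and $[n]=\{1,\dots,n\}$, and let $\xi^j$ be the $j$-th column of $\Gamma$. For $S\subset[n]$, let $\Pi_S$ be the orthogonal projection onto the orthogonal complement of $\{\xi^j:j\in S\}$. Put
\[
r_S=m-|S|,\qquad W_S=\frac m{r_S}(\Pi_S)_{11},\qquad z^j=\Pi_{[n]\setminus\{j\}}\,\xi^j .
\]
Suppose that $A$ is invertible. Let $J\subset[n]$, $S=[n]\setminus J$ and $Z=\Pi_S\Gamma_J$, where $\Gamma_J$ consists of the columns in $J$. Block elimination gives
\begin{equation}\label{eq:block}
(A^{-1})_{JJ}=(Z^TZ)^{-1},\quad \delta_J=(Z^TZ)^{-1}Z^T\br,\quad |Z\delta_J|^2=|\Pi_S\br|^2-|\Pi_{[n]}\br|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:coord}
(A^{-1})_{jj}=\frac1{|z^j|^2},\qquad \delta_j=\frac{\langle z^j,\br\rangle}{|z^j|^2},\qquad \delta_j^2\le\frac{|\Pi_{[n]\setminus\{j\}}\br|^2}{|z^j|^2}.
\end{equation}

\section{The invertible case}

\subsection{A preliminary result}

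The following lemma requires no invertibility and no assumption on $\mu$. It is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:comp}
Let $g,y\in L^2(\mu)$ and $S\subset[n]$. Let $\phi(s)=\int_{[0,\infty)}e^{-\lambda s}\,\varpi(\dd\lambda)$ for a positive $\sigma$-finite measure $\varpi$. Then
\[
\E\big[|\Pi_S\mathbf g|^2\,\phi(|\Pi_S\mathbf y|^2)\big]\le \E\Big[\sum_{i=1}^m g_i^2\,(\Pi_S)_{ii}\,\phi(|\Pi_S\mathbf y|^2)\Big].
\]
\end{lemma}

The right-hand side is what the left-hand side becomes if the $g_i$ are multiplied by independent random signs.

\subsection{Average and variance}

\begin{proposition}\label{prop:gen}
Assume that $A$ is a.s.\ invertible. For all $a,v\in\R^n$,
\[
\E\langle v,\beta-a\rangle^2\le(m-n+1)\,\|\rho(a)\|_\infty^2\;\E[v^TA^{-1}v].
\]
Consequently $\Tr\Cov(\beta)+|\bar\beta-a|^2\le(m-n+1)\|\rho(a)\|_\infty^2\,\E\Tr A^{-1}$.
\end{proposition}

\begin{Proof}
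After scaling $v$ and rotating $\gamma$, we may assume that $v$ is the last basis vector. Formula \eqref{eq:coord} remains true with $\beta-a$ and $\rho(a)$ in place of $\delta$ and $\rho$. Apply Lemma~\ref{lem:comp} with $S=[n-1]$, $g=\rho(a)$, $y=\gamma_n$ and $\phi(s)=1/s$, and use $\Tr\Pi_S=m-n+1$. The second claim follows by summing over a basis.
\end{Proof}

Equality holds for $n=1$, $f=\gamma_1=1$ and $a=0$. For comparison, the variance bound of \cite{CCF} has the factor $nm^2\,\E\|A^{-1}\|$, and the elementary inequality $|\beta-a|^2\le\|A^{-1}\|\sum_i\rho(a)_i^2$ gives $m\,\E\|A^{-1}\|$. In the Wishart case with $m=n+2$, these are of order $n^4$ and $n^2$, whereas Proposition~\ref{prop:gen} gives $3n$.

\subsection{The Wishart case}

This case can be computed explicitly, and it will show that our hypotheses are needed. The proof is in Appendix~\ref{app:wishart}.

\begin{proposition}\label{prop:wishart}
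Let $\mu$ be the standard Gaussian measure on $\R^n$, $n\ge2$, and let $\gamma_j(x)=x_j$.
\begin{itemize}
\item[(a)] If $m\ge n+2$, then $\E|\beta|^2<\infty$ for every $f\in L^2(\mu)$. If $m\in\{n,n+1\}$ and $f=1$, then $\E|\beta|^2=\infty$.
\item[(b)] If $m\ge n+2$, then
\[
\frac{2(n+2)}{(m+2)^2}\le\sup_{f\in L^2,\ \rho\ne0}\frac{|\bar\beta-\alpha|^2}{\|\rho\|_2^2}\le\frac{2(n+2)}{m^2-4}.
\]
\item[(c)] If $m\ge n+2$ and $f\in L^2(\mu)$ is even, then $\rho=f$ and
\[
\Tr\Cov(\beta)=\frac{m(m-2)}{k-1}\int f(x)^2\;\E\frac{|x|^2}{(|x|^2+\chi^2_k)^2}\,\dd\mu(x).
\]
\end{itemize}
\end{proposition}

\section{The sub-Gaussian case}

\subsection{Consistency and convergence}

As in \cite{CCF}, let $\Omega=\R^n$, $\mu=\nu^{\otimes n}$ and $\gamma_j(x)=h(x_j)$. We assume that
\[
\int h\,\dd\nu=0,\qquad\int h^2\,\dd\nu=1,\qquad \nu(|h|>t)\le2e^{-t^2/R^2}\quad(t>0),
\]
and that $n\ge2$ and $n+2\le m\le C_0n$. The threshold satisfies one of two conditions:
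\begin{itemize}
\item[(H0)] $\sigma=0$, and the law of $h$ has a density bounded by $K$;
\item[(H1)] $e^{-c_0m}\le\sigma\le c_0k^2m^{-1-8/k}$, where $c_0>0$ is a sufficiently small constant depending only on $R$.
\end{itemize}
Condition (H1) allows discrete entries. For $m=2n$ and $n$ large, it includes the thresholds $\sigma=an$ with $a$ small. From now on, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $R$, $C_0$, the integrability exponents involved, and $K$ under (H0).

\begin{theorem}\label{thm:main}
Under these assumptions, $\P(\Ec)\ge1/2$ and the following hold.
\begin{itemize}
\item[(a)] If $f\in L^p(\mu)$ with $p>2$, then
\[
\Big|\frac kn\Tr\Cov^\sigma(\beta)-\|\rho\|_2^2\Big|\le C\,k^{-1/12}\,\|\rho\|_p^2 .
\]
The same holds with $\E^\sigma|\beta-\alpha|^2$ in place of $\Tr\Cov^\sigma(\beta)$.
\item[(b)] If $f\in L^p(\mu)$ with $p>2$, then
\[
|\bar\beta^\sigma-\alpha|\le C\,\frac{\sqrt n}k\,\|\rho\|_p .
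\]
\item[(c)] If the law of $h$ is symmetric, $k\ge5$ and $f\in L^2(\mu)$, then
\begin{equation}\label{eq:exp}
\Big|\bar\beta^\sigma-\alpha+\frac1m\int|\gamma|^2\gamma\,\rho\,\dd\mu\Big|\le\frac C{\sqrt k}\,\frac{\sqrt n}m\,\|\rho\|_2 .
\end{equation}
Moreover, with $\kappa=\int h^4\dd\nu$,
\begin{equation}\label{eq:sup}
\sup_{f\in L^2,\ \rho\neq0}\frac{|\bar\beta^\sigma-\alpha|}{\|\rho\|_2}=\frac{\sqrt n}m\Big(\sqrt{\kappa-1}+O(k^{-1/2})\Big).
\end{equation}
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. For (a), we show that the expected residual sum of squares of a subsystem is close to $k\|\rho\|_2^2$. The upper bound comes from Lemma~\ref{lem:comp}, and the lower bound from revealing the columns one at a time. By \eqref{eq:block}, removing a block $J$ of columns increases this sum by about $k|\delta_J|^2$, which determines $\E|\delta_J|^2$. For (c), we write the mean of $\beta$ in terms of the gradient of an expected log-determinant and estimate its fourth derivatives.

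Proposition~\ref{prop:wishart} shows that these results are sharp in several respects. The condition $m\ge n+2$ is necessary for $\sigma=0$. The order $n/k$ is attained for every $k\ge2$, since $f=1$ gives the variance $n/(k-1)$. The order in (b) is optimal when $k$ is proportional to $n$. Finally, $p=2$ is impossible in (a). Indeed, let $f$ be the indicator of $\{k\le|x|^2\le2k\}$. Proposition~\ref{prop:wishart}(c) and Jensen's inequality give a variance of at least $m(m-2)\|\rho\|_2^2/(9k^2)$, which is much larger than $(n/k)\|\rho\|_2^2$ when $k\ll n$.

\subsection{Computational cost}

In the cost model of \cite{CCF}, a confidence region of diameter $\varepsilon$ at a fixed asymptotic level requires $O(\varepsilon^{-2}\log n\,\Tr\Cov^\sigma(\beta))$ accepted draws, and a draw costs $O(mn^2)$ operations. Theorem~\ref{thm:main} and \eqref{eq:mse} give the following at once.

\begin{corollary}
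If $f\in L^p(\mu)$ with $p>2$, the cost is at most $C\varepsilon^{-2}k^{-1}n^4\log n\,\|\rho\|_p^2$, and
\[
\E|\bar\beta_N^\sigma-\alpha|^2\le C\Big(\frac n{kN}+\frac n{k^2}\Big)\|\rho\|_p^2 .
\]
For symmetric entries and $k\ge5$, the term $n/k^2$ can be replaced by $1/n$.
\end{corollary}

The orders in $n$ compare as follows.
\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$m=n+2$} & \multicolumn{2}{c}{$m=2n$}\\
 & \cite{CCF} & here & \cite{CCF} & here\\ \hline
variance & $n^4$ & $n$ & $n^2$ & $1$\\
cost & $n^7\log n$ & $n^4\log n$ & $n^5\log n$ & $n^3\log n$\\
consistency & & & $n$ & $n^{-1/2}$
\end{tabular}
\end{center}
The bounds of \cite{CCF} involve $\|\rho(\bar\beta)\|_\infty$ or $\|\rho(\alpha)\|_\infty$, and ours are controlled by either. Indeed, $\rho(a)-\rho=\langle\alpha-a,\gamma\rangle$ is sub-Gaussian and $|\alpha-a|\le\|\rho(a)\|_2$. Hence $\|\rho\|_p\le C\|\rho(a)\|_p$ for every $a$ and every finite $p\ge2$.

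\section{Conclusion}

For independent sub-Gaussian entries, the variance of the algorithm is asymptotically the one that independent noise of the same size would produce, even for nearly square subsystems. For symmetric entries, the consistency error stays $O(n^{-1/2})$ in that regime, although the variance becomes large. We have not determined the consistency error for asymmetric entries when $k\ll n$, and we do not claim that the exponent $1/12$ is optimal.

\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

By Tonelli's theorem and a rescaling of $y$, it suffices to treat $\phi(s)=e^{-s}$. We may assume $m\ge2$ and $d=|S|\ge1$. Let $\varphi=(\gamma_j)_{j\in S}$. For $t>0$ put
\[
M=\Gamma_S^T\Gamma_S+t\,\Id,\qquad P_t=\Id-\Gamma_SM^{-1}\Gamma_S^T .
\]
Then $0\preceq P_t\preceq\Id$ and $P_t\to\Pi_S$ as $t\to0$. By dominated convergence and exchangeability of the points, it is enough to show that the off-diagonal terms are nonpositive, that is,
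\begin{equation}\label{eq:off}
\E\big[g_1g_2\;\varphi_1^TM^{-1}\varphi_2\;e^{-\mathbf y^TP_t\mathbf y}\big]\ge0 .
\end{equation}
Here $\varphi_i=\varphi(X^{(i)})$. Let $M_0=M-\varphi_1\varphi_1^T-\varphi_2\varphi_2^T$, a positive definite matrix that depends only on $X^{(3)},\dots,X^{(m)}$. The Woodbury formula gives
\[
\varphi_1^TM^{-1}\varphi_2=\frac{\det M_0}{\det M}\;\varphi_1^TM_0^{-1}\varphi_2 .
\]
Two Gaussian integrations give
\[
\frac{e^{-\mathbf y^TP_t\mathbf y}}{\det M}=\pi^{-d}\iint_{\R^d\times\R^d}e^{-t|a|^2-t|b|^2}\prod_{i=1}^m\chi_{a,b}(X^{(i)})\,\dd a\,\dd b,
\]
where $\chi_{a,b}=\exp(-(y-\varphi^Ta)^2-(\varphi^Tb)^2)$.

Condition on $X^{(3)},\dots,X^{(m)}$. The variable in \eqref{eq:off} is bounded in modulus by $|g_1g_2|$, so Fubini's theorem applies. Its conditional expectation is the integral over $(a,b)$ of a positive weight times
\[
v_{a,b}^TM_0^{-1}v_{a,b}\ge0,\qquad v_{a,b}=\int g\,\varphi\,\chi_{a,b}\,\dd\mu .
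\]
This proves \eqref{eq:off}. \hfill$\square$

\section{Estimates on random matrices}

In this appendix and the next, the assumptions of Theorem~\ref{thm:main} are in force. Since the norms $\|\cdot\|_p$ increase with $p$, we may assume $2<p\le4$. We put $\tau=1-2/p\in(0,1/2]$.

\subsection{Known results and first consequences}

We use three results of Rudelson and Vershynin.
\begin{itemize}
\item[(R1)] (Hanson--Wright inequality \cite{RV13}.) Let $\xi$ have independent, centered, sub-Gaussian coordinates of variance one, and let $P$ be an orthogonal projection of rank $r$. Then
\[
\P\big(\big||P\xi|^2-r\big|>t\big)\le2\exp(-c\min(t^2/r,t)).
\]
\item[(R2)] (\cite[Theorem 1.1]{RV09}.) The smallest singular value of an $N\times n$ matrix, $N\ge n$, with i.i.d.\ entries distributed as $h$ is at most $\epsilon(\sqrt N-\sqrt{n-1})$ with probability at most $(C\epsilon)^{N-n+1}+e^{-cN}$.
\item[(R3)] (\cite[Theorem 4.1]{RV09}.) Let $\xi\in\R^N$ have i.i.d.\ entries distributed as $h$, and let $H$ be spanned by $N-r$ independent copies of $\xi$, with $0<r<\tilde cN$. Then
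\[
\P\big(\mathrm{dist}(\xi,H)<\epsilon\sqrt r\big)\le(C\epsilon)^r+e^{-cN}.
\]
\end{itemize}
By (R1), the bound (R3) extends to $r\ge\tilde cN$, with last term $2e^{-cN}$. Under (H0), it holds for every $r$ without the last term. Indeed, the projection of $\xi$ on a subspace of dimension $r$ then has a density bounded by $(CK)^r$ \cite[Theorem 1.1]{RV15}.

Let $\Gamma'$ be $\Gamma$ without its first row, $B=\Gamma'^T\Gamma'$, and $\Ec'=\{\lambda_{\min}(B)>\sigma\}$. This event is contained in $\Ec$ and independent of $X^{(1)}$. Let $z'^j$ be defined from $\Gamma'$ as $z^j$ is from $\Gamma$. Then $|z'^j|\le|z^j|$. By \eqref{eq:coord}, $|z^j|^2>\sigma$ on $\Ec$ and $|z'^j|^2>\sigma$ on $\Ec'$.

\begin{lemma}\label{lem:basic}
We have $\P(\mathrm{rank}\,\Gamma<n)\le e^{-cm}$ and
\begin{equation}\label{eq:Ec}
\P(\Ec'^c)\le\min(\tfrac12,Cm^{-4}),\qquad \E[|\br|^2\one_{\Ec^c}]\le Cm^{-3}\|\rho\|_2^2 .
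\end{equation}
Under (H1) with $k\ge5$, we also have $\sigma^{-1/2}\P(\Ec'^c)\le Cm^{-2}$. For fixed $s\in(0,3]$,
\begin{equation}\label{eq:neg}
\begin{aligned}
\E(|z^j|^2+\sigma)^{-s}&\le Ck^{-s}&&\text{if }2s<k+1,\\
\E(|z'^j|^2+\sigma)^{-s}&\le Ck^{-s}&&\text{if }2s<k .
\end{aligned}
\end{equation}
\end{lemma}

\begin{Proof}
The first claim is (R2) with $\epsilon\to0$. Under (H0), $\P(\Ec')=1$. Under (H1), note that $\sqrt{m-1}-\sqrt{n-1}\ge k/(2\sqrt m)$. For $c_0$ small, (R2) gives
\[
\P(\Ec'^c)\le\vartheta^{k/2}+e^{-c(m-1)},\qquad\vartheta=C\sigma m/k^2\le\tfrac14m^{-8/k}.
\]
Condition (H1) forces $c_0m\ge e^{-c_0m}$, hence $m\ge1/(2c_0)$. The first bound in \eqref{eq:Ec} follows. The second holds because $\E[\rho_1^2\one_{\Ec^c}]\le\|\rho\|_2^2\,\P(\Ec'^c)$, by independence.

For $k\ge5$ we have $\sigma^{-1/2}\vartheta^{k/2}\le C\sqrt m\,\vartheta^{(k-1)/2}\le Cm^{-2}$, while $\sigma^{-1/2}e^{-c(m-1)}$ is exponentially small.

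Finally, integrate (R3) with $r=k+1$ or $r=k$. This bounds the expectations in \eqref{eq:neg} by $Ck^{-s}$, plus a term $Ce^{-cm}\sigma^{-s}$ under (H1). That term is exponentially small when $c_0$ is small.
\end{Proof}

\subsection{Adding one column}

Let $P$ be a fixed orthogonal projection of rank $r\ge1$ and $\xi$ a column. Put $z=P\xi$ and $u=z/|z|$, with $u=0$ if $z=0$. Adding the column replaces $P$ by $P-uu^T$. By (R1), for every finite $q$,
\begin{equation}\label{eq:hw}
\big\||z|^2-r\big\|_q\le C\sqrt r,\qquad\P(|z|^2<r/2)\le2e^{-cr}.
\end{equation}
For a unit vector $e$ in the range of $P$, we have $\langle\xi,e\rangle^2=|z|^2\langle u,e\rangle^2$. It follows that
\begin{equation}\label{eq:u}
\|\langle u,e\rangle^2\|_q\le\frac Cr,\qquad\Big|\E\langle u,e\rangle^2-\frac1r\Big|\le Cr^{-3/2}.
\end{equation}
For the first bound, split according to whether $|z|^2<r/2$. For the second, write $\E\langle u,e\rangle^2-1/r=\E[\langle u,e\rangle^2(1-|z|^2/r)]$ and apply the Cauchy--Schwarz inequality.

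The next lemma is a delocalization estimate. See \cite{NV} for related results on normal vectors of random hyperplanes.

\begin{lemma}\label{lem:W}
For every finite $q$, every $S\subset[n]$ and every $j\in S$,
\[
\|W_S-1\|_q\le Cr_S^{-1/2},\qquad\|W_S-W_{S\setminus\{j\}}\|_q\le Cr_S^{-1}.
\]
\end{lemma}

\begin{Proof}
We may assume $q\ge2$. Add the columns of $S$ one by one, with $j$ last. Let $P_t$ be the projection after $t$ steps, and put $V_t=m(P_t)_{11}/\mathrm{rank}\,P_t$, so that $V_0=1$. At step $t$, let $r=\mathrm{rank}\,P_{t-1}\ge m-t+1$. Choose a unit vector $e$ in the range of $P_{t-1}$ of which the first column of $P_{t-1}$ is a multiple. Then
\[
V_t=V_{t-1}(1+\zeta_t),\qquad\zeta_t=\frac{\one_{z\ne0}-r\langle u,e\rangle^2}{r-1}\ge-1 .
\]
By \eqref{eq:hw} and \eqref{eq:u}, given the previous columns, $\zeta_t$ has mean $O((m-t)^{-3/2})$ and $L^q$ norm $O((m-t)^{-1})$. Since $(1+\zeta)^q\le1+q\zeta+C(\zeta^2+|\zeta|^q)$, we get
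\[
\E V_t^q\le\prod_{i\ge2}(1+Ci^{-3/2})\le C,\qquad\|V_t-V_{t-1}\|_q\le\frac C{m-t}.
\]
Split each increment into its conditional mean and a martingale difference. Burkholder's inequality yields
\[
\|V_{|S|}-1\|_q\le C\sum_{i\ge r_S}i^{-3/2}+C\Big(\sum_{i\ge r_S}i^{-2}\Big)^{1/2}\le Cr_S^{-1/2}.
\]
When $\Gamma$ has full rank, $V_{|S|}=W_S$ and $V_{|S|-1}=W_{S\setminus\{j\}}$. The complementary event has probability at most $e^{-cm}$, and all these variables lie in $[0,m]$.
\end{Proof}

For $T\subset[n]$, let $\Fc_T$ be the $\sigma$-field generated by the coordinates in $T$ of all $m$ points.

\begin{lemma}\label{lem:cent}
Let $S\subset T$ and $g\in L^p(\mu)$ with $\E[g_1|\Fc_T]=0$. For $2\le s<p$,
\[
\big\||\Pi_S\mathbf g|\big\|_s\le C\sqrt{r_S}\,\|g\|_p .
\]
\end{lemma}

\begin{Proof}
Given $\Fc_T$, the $g_i$ are independent and centered. For a unit vector $e$, the Marcinkiewicz--Zygmund and Jensen inequalities give
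\[
\E[|\langle e,\mathbf g\rangle|^s\,|\Fc_T]\le C\sum_ie_i^2\,\E[|g_i|^s\,|\Fc_T].
\]
Sum over an orthonormal basis of the range of $\Pi_S$, whose rank we call $r'$. This gives
\[
\E|\Pi_S\mathbf g|^s\le Cr_S\,\E[(r')^{s/2-1}W_S|g_1|^s].
\]
We have $\|r'\|_q\le Cr_S$ by Lemma~\ref{lem:basic} and $\|W_S\|_q\le C$ by Lemma~\ref{lem:W}. H\"older's inequality concludes the proof.
\end{Proof}

\subsection{The residual sum of squares}

\begin{proposition}\label{prop:rss}
Let $g\in L^p(\mu)$ and $S\subset[n]$. Then
\begin{equation}\label{eq:rssup}
\E|\Pi_S\mathbf g|^2\le r_S\|g\|_2^2+Cr_S^{1/2}\|g\|_p^2 .
\end{equation}
If $g$ is orthogonal to $\gamma_j$ for all $j\in S$, then also
\begin{equation}\label{eq:rsslow}
\E|\Pi_S\mathbf g|^2\ge r_S\|g\|_2^2-Cr_S^{3/4}\|g\|_p^2 .
\end{equation}
\end{proposition}

\begin{Proof}
Lemma~\ref{lem:comp} with $\phi=1$ gives $\E|\Pi_S\mathbf g|^2\le r_S\E[W_Sg_1^2]$. So \eqref{eq:rssup} follows from Lemma~\ref{lem:W} and H\"older's inequality.

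For \eqref{eq:rsslow}, assume that $\|g\|_p=1$ and $S=[n']$. Let $g^{(j)}$ be the conditional expectation of $g$ given the coordinates in $S^c\cup[j]$, and put $Y_j=\E|\Pi_{[j]}\mathbf g^{(j)}|^2$. Thus $Y_0=m\|g^{(0)}\|_2^2$, and $Y_{n'}$ is the quantity to be estimated.

Fix $j\le n'$ and write
\[
\Fc=\Fc_{S^c\cup[j-1]},\quad P=\Pi_{[j-1]},\quad r=m-j+1,\quad W=W_{[j-1]},
\]
and $y=g^{(j-1)}$, $d=g^{(j)}-g^{(j-1)}$, $\xi=\xi^j$. The rank of $P$ is at least $r$. With $u$ as above,
\begin{equation}\label{eq:rec}
Y_j=Y_{j-1}+\E|P\mathbf d|^2-\E\langle u,\mathbf y+\mathbf d\rangle^2 .
\end{equation}

We shall use the following truncation. If $V\ge0$ satisfies $\|V\|_q\le C$ for each finite $q$, then
\begin{equation}\label{eq:trunc}
\E[Vd_1^2]\le r^{1/4}\|d\|_2^2+\|d\|_p^2\,\|V\one_{V>r^{1/4}}\|_{1/\tau}\le r^{1/4}\|d\|_2^2+Cr^{-2}.
\end{equation}
Taking $V=\sqrt r\,|W-1|$ gives
\begin{equation}\label{eq:gain}
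\E|P\mathbf d|^2=r\,\E[Wd_1^2]\ge(r-r^{3/4})\|d\|_2^2-Cr^{-3/2}.
\end{equation}

Next we estimate $\E\langle u,\mathbf d\rangle^2$. Put $b_i=\E[\xi_id_i|\Fc]$. These variables are i.i.d.\ and satisfy $b_i^2\le\E[d_i^2|\Fc]$. They are centered, because $\E b_1=\int\gamma_j\,g\,\dd\mu=0$. Write
\[
\langle\xi,P\mathbf d\rangle=\sum_{i\ne l}P_{il}\xi_id_l+\sum_iP_{ii}(\xi_id_i-b_i)+\frac rm\sum_ib_i+\sum_i\Big(P_{ii}-\frac rm\Big)b_i .
\]
Given $\Fc$, the pairs $(\xi_i,d_i)$ are independent and centered. The first sum therefore has second moment
\[
\E\sum_{i\ne l}P_{il}^2(d_l^2+b_ib_l)\le2r\,\E[Wd_1^2].
\]
The second has second moment at most $r\,\E[W\xi_1^2d_1^2]$, since $P_{ii}^2\le P_{ii}$. The third has second moment at most $r\|d\|_2^2$. For the fourth, the Cauchy--Schwarz inequality gives the bound $r^2\,\E[(W-1)^2d_1^2]$. Hence
\[
\E\langle\xi,P\mathbf d\rangle^2\le Cr\,\E[Vd_1^2],\qquad V=1+W(1+\xi_1^2)+r(W-1)^2 ,
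\]
and \eqref{eq:trunc} applies to this $V$ by Lemma~\ref{lem:W}. Moreover,
\[
\langle u,\mathbf d\rangle^2\le\frac2r\langle\xi,P\mathbf d\rangle^2+|P\mathbf d|^2\,\one_{|P\xi|^2<r/2}.
\]
By Lemma~\ref{lem:cent}, \eqref{eq:hw} and H\"older's inequality, the last term has expectation at most $Cre^{-cr}$. We obtain
\begin{equation}\label{eq:loss}
\E\langle u,\mathbf d\rangle^2\le Cr^{1/4}\|d\|_2^2+Cr^{-2}.
\end{equation}

Since $\mathbf y$ is $\Fc$-measurable, \eqref{eq:u} gives $\E\langle u,\mathbf y\rangle^2\le(r^{-1}+Cr^{-3/2})Y_{j-1}$. Also $Y_{j-1}\le Cr$ by \eqref{eq:rssup}. Insert these bounds, \eqref{eq:gain} and \eqref{eq:loss} in \eqref{eq:rec}, using
\[
\langle u,\mathbf y+\mathbf d\rangle^2\le(1+r^{-1/2})\langle u,\mathbf y\rangle^2+(1+r^{1/2})\langle u,\mathbf d\rangle^2 .
\]
After division by $r-1$, the result is
\[
\frac{Y_j}{r-1}\ge\frac{Y_{j-1}}r+(1-Cr^{-1/4})\|g^{(j)}-g^{(j-1)}\|_2^2-Cr^{-3/2}.
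\]
Sum over $j$. Since $\|g^{(0)}\|_2^2+\sum_j\|g^{(j)}-g^{(j-1)}\|_2^2=\|g\|_2^2$, we get $Y_{n'}/r_S\ge\|g\|_2^2-Cr_S^{-1/4}$.
\end{Proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The bound $\P(\Ec)\ge1/2$ is contained in Lemma~\ref{lem:basic}. In the next two subsections we normalize $\|\rho\|_p=1$.

\subsection{The mean square error}

We first control the draws in which a column is close to the span of the others.

\begin{lemma}\label{lem:tail}
For every $j$ and every event $\Bc$,
\[
\E[\delta_j^2\one_{\Ec\cap\Bc}]\le\frac2k\,\E\big[|\Pi_{[n]\setminus\{j\}}\br|^2\one_\Bc\big]+Ce^{-ck}.
\]
\end{lemma}

\begin{Proof}
Write $S=[n]\setminus\{j\}$, $r=k+1$, $z=z^j$ and $z'=z'^j$. For $\lambda>0$, the function $\phi(s)=e^{\lambda(r/2-s)}/(s+\sigma)$ has the form required in Lemma~\ref{lem:comp}. On $\Ec$ we have $|z|^{-2}\le2/r+2\phi(|z|^2)$. By \eqref{eq:coord} and Lemma~\ref{lem:comp}, it suffices to prove that
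\[
\E[\rho_1^2W_S\,\phi(|z|^2)]\le Ce^{-cr}.
\]
Put $\theta=1-5\tau/4\in(0,1)$. Since $|z'|\le|z|$, the integrand is at most
\[
\frac{\rho_1^2}{(|z'|^2+\sigma)^{\theta}}\cdot\frac1{(|z|^2+\sigma)^{1-\theta}}\cdot W_S\cdot e^{\lambda(r/2-|z|^2)} .
\]
Apply H\"older's inequality with the exponents $1/(1-\tau)=p/2$, $8/(7\tau)$, $16/\tau$ and $16/\tau$.

In the first factor, $\rho_1$ and $z'$ are independent, and $\theta/(1-\tau)<1\le k/2$. In the second, $8(1-\theta)/(7\tau)=10/7<(k+1)/2$. Both norms are thus bounded, by \eqref{eq:neg}. The third is bounded by Lemma~\ref{lem:W}. For the fourth, put $\lambda'=16\lambda/\tau$. By (R1),
\[
\E e^{\lambda'(r/2-|z|^2)}\le e^{-\lambda'r/4}+e^{\lambda'r/2}\,\P(|z|^2<3r/4)\le Ce^{-cr},
\]
provided that $\lambda$ is a sufficiently small constant.
\end{Proof}

We now prove that
\begin{equation}\label{eq:msegoal}
\E[|\delta|^2\one_\Ec]=\frac nk\big(\|\rho\|_2^2+O(k^{-1/12})\big).
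\end{equation}
Lemma~\ref{lem:tail}, with $\Bc$ the whole space, and \eqref{eq:rssup} give $\E[|\delta|^2\one_\Ec]\le Cn$. This proves \eqref{eq:msegoal} for $k$ below any given constant, so we assume that $k$ is large.

Since $k\le C_0n$, we can partition $[n]$ into blocks whose sizes lie between $k^{5/6}$ and $3k^{5/6}$. (Blocks of columns are also used in \cite{RV09}, to bound the smallest singular value.) Fix a block $J$ of size $\ell$. Let $S=[n]\setminus J$, $Z=\Pi_S\Gamma_J$, and $r'=\mathrm{rank}\,\Pi_S\ge k+\ell$. Define
\[
\Bc=\big\{\|Z^TZ/r'-\Id\|>\epsilon\big\},\qquad\epsilon=C_1\sqrt{\ell/k}.
\]
For a unit vector $v$, the vector $\Gamma_Jv$ satisfies the assumptions of (R1), with uniform constants. Take a union bound over a $1/4$-net of the unit sphere of $\R^J$ with at most $9^\ell$ points. For $C_1$ large, and $k$ so large that $\epsilon\le1/2$, this gives
\[
\P(\Bc\,|\,\Fc_S)\le2\cdot9^\ell e^{-c\epsilon^2k}\le2e^{-\ell}.
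\]

Write $\rho=\rho'+\rho''$, where $\rho'$ is the conditional expectation of $\rho$ given the coordinates in $S$. The vector $\Pi_S\br'$ is $\Fc_S$-measurable and is controlled by \eqref{eq:rssup}. The vector $\Pi_S\br''$ is controlled by Lemma~\ref{lem:cent} with some $s\in(2,p)$. Therefore
\begin{equation}\label{eq:bad}
\E[|\Pi_S\br|^2\one_\Bc]\le Cke^{-c\ell}.
\end{equation}
For $j\in J$ we have $|\Pi_{[n]\setminus\{j\}}\br|\le|\Pi_S\br|$. Lemma~\ref{lem:tail} then gives
\[
\E[|\delta_J|^2\one_{\Ec\cap\Bc}]\le C\ell e^{-c\ell}.
\]

Let $D=|\Pi_S\br|^2-|\Pi_{[n]}\br|^2$, so that $0\le D\le|\Pi_S\br|^2\le|\br|^2$. On $\Ec\setminus\Bc$ we have $r'=k+\ell$, and \eqref{eq:block} gives
\[
|\delta_J|^2=(1+O(\epsilon))\,\frac D{k+\ell}.
\]
By Proposition~\ref{prop:rss}, $\E D=\ell\|\rho\|_2^2+O(k^{3/4})$. By \eqref{eq:Ec} and \eqref{eq:bad}, the same estimate holds for $\E[D\one_{\Ec\setminus\Bc}]$. Altogether,
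\[
\E[|\delta_J|^2\one_\Ec]=\frac\ell k\Big(\|\rho\|_2^2+O\big(\sqrt{\ell/k}+k^{3/4}/\ell\big)\Big).
\]
Both error terms are $O(k^{-1/12})$, and summing over the blocks proves \eqref{eq:msegoal}. Since $1/\P(\Ec)=1+O(m^{-4})$, this gives (a) for $\E^\sigma|\delta|^2$.

\subsection{Consistency}

Let $r=k+1$. By \eqref{eq:coord},
\begin{equation}\label{eq:three}
\delta_j\one_\Ec=\frac{\langle z^j,\br\rangle}r-\frac{\langle z^j,\br\rangle}r\one_{\Ec^c}+\delta_j\Big(1-\frac{|z^j|^2}r\Big)\one_\Ec .
\end{equation}
For each of the three terms, we show that the squares of the expectations sum over $j$ to at most $Cn/k^2$.

By \eqref{eq:hw} and Lemma~\ref{lem:basic}, $\|1-|z^j|^2/r\|_2\le Ck^{-1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:msegoal} then bound the contribution of the third term by $Ck^{-1}\E[|\delta|^2\one_\Ec]\le Cn/k^2$. The second term has expectation $O(m^{-3/2})$ by \eqref{eq:Ec}.

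For the first term, note that when $i\ne1$, the entry $\Gamma_{ij}$ is centered and independent of $(\rho_1,\Pi_{[n]\setminus\{j\}})$. Using also $\E[\rho_1\Gamma_{1j}]=0$ and Lemma~\ref{lem:W}, we find
\[
\frac1r\,\E\langle z^j,\br\rangle=\E[\rho_1\Gamma_{1j}W_{[n]\setminus\{j\}}]=\E[\Gamma_{1j}\,\rho_1(W_{[n]}-1)]+O(1/k).
\]
The variables $\Gamma_{1j}$ are orthonormal. By Bessel's inequality, the squares of the last expectations sum to at most
\[
\E[\rho_1^2(W_{[n]}-1)^2]\le C/k\le Cn/k^2 .
\]
This proves (b). Since $\Tr\Cov^\sigma(\beta)=\E^\sigma|\delta|^2-|\bar\beta^\sigma-\alpha|^2$, it also completes the proof of (a).

\subsection{Symmetric entries}

We now normalize $\|\rho\|_2=1$. Let $x=\gamma(X^{(1)})$ be the first row of $\Gamma$, and let $G=B^{-1}$ on $\Ec'$. For $v\in\R^n$ define
\[
Q(v)=1+v^TGv,\qquad\Psi(v)=\E[\one_{\Ec'}\log Q(v)],\qquad w=\frac m2\nabla\Psi .
\]
On $\Ec'$ we have $G_{jj}=|z'^j|^{-2}\le2/(|z'^j|^2+\sigma)$. Since $k\ge5$, \eqref{eq:neg} gives
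\begin{equation}\label{eq:G}
\|kG_{jj}\one_{\Ec'}\|_{9/4}\le C .
\end{equation}
The derivatives of $\log Q$ of order $q\in\{1,\dots,4\}$ are bounded by $C\|G\|^{q/2}$. Hence $\Psi$ is $C^4$ and may be differentiated under the expectation. Changing the sign of a column preserves $\Ec'$ and the law of $\Gamma'$, so $\Psi$ is even in each coordinate.

By exchangeability, $\E[\delta\one_\Ec]=m\E[\rho_1A^{-1}x\,\one_\Ec]$. On $\Ec'$, the Sherman--Morrison formula gives $A^{-1}x=Gx/Q(x)=\frac12\nabla\log Q(x)$. The event $\Ec\setminus\Ec'$ is negligible under (H0). Under (H1), we have $|A^{-1}x|\le\sigma^{-1/2}$ on it, so by independence it contributes at most $m\sigma^{-1/2}\P(\Ec'^c)\le C/m$. Thus
\begin{equation}\label{eq:w}
\Big|\E[\delta\one_\Ec]-\E[\rho_1w(x)]\Big|\le C/m .
\end{equation}

\begin{lemma}\label{lem:four}
Let $i\ne j$. Let $I(x)$ be the set of $v$ that agree with $x$ outside $\{i,j\}$ and satisfy $|v_i|\le|x_i|$ and $|v_j|\le|x_j|$. For every finite $q$,
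\[
\Big\|\sup_{I(x)}|m^2\partial_i^2\partial_j^2\Psi+4|\Big\|_q\le Ck^{-1/2},\qquad\Big\|\sup_{I(x)}|m^2\partial_j^4\Psi|\Big\|_q\le C .
\]
\end{lemma}

\begin{Proof}
Put $J=\{i,j\}$, $S=[n]\setminus J$ and $W=W_S$, and work on $\Ec'$. Let
\[
\eta=(\Pi_S)_{11}=\frac1{1+x_S^TB_{SS}^{-1}x_S},\qquad b=B_{JS}B_{SS}^{-1}x_S,\qquad M=\eta\,G_{JJ}.
\]
Note that $mM=(k+2)WG_{JJ}$. Completing the square gives, for $v\in I(x)$,
\[
\log Q(v)=-\log\eta+\Lambda\big(M^{1/2}(v_J-b)\big),\qquad\Lambda(t)=\log(1+|t|^2).
\]
The fourth derivatives of $\Lambda$ are bounded and Lipschitz on $\R^2$. At $0$ they coincide with those of $-|t|^4/2$. Let $\Theta$ be the supremum of $|M^{1/2}(v_J-b)|$ over $I(x)$. Then, uniformly on $I(x)$,
\[
\partial_i^2\partial_j^2\log Q=-4M_{ii}M_{jj}-8M_{ij}^2+O\big(\|M\|^2\min(1,\Theta)\big),
\]
and $|\partial_j^4\log Q|\le C\|M\|^2$. Define
\[
H=\one_{\Ec'}(1+k^2\|G_{JJ}\|^2),\qquad U=\one_{\Ec'}\min(1,\|mM-\Id\|+\Theta).
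\]
The two suprema in the statement are at most
\begin{equation}\label{eq:two}
4\P(\Ec'^c)+C\,\E[H(1+W^2)U\,|\,x]\qquad\text{and}\qquad C\,\E[HW^2\,|\,x],
\end{equation}
respectively.

We claim that $\|U\|_q\le Ck^{-1/2}$ for every finite $q$. Apply \eqref{eq:block} to $\Gamma'$. It gives $G_{JJ}=(Z'^TZ')^{-1}$, where $Z'$ is obtained from $\Gamma'_J$ by an independent projection, of rank $k+1$ on $\Ec'$. By (R1) and a net of the circle, the variable
\[
\Delta=\one_{\Ec'}\|Z'^TZ'/(k+1)-\Id\|
\]
satisfies $\|\Delta\|_q\le Ck^{-1/2}$. If $\Delta>1/2$, then $U\le2\Delta$. Otherwise, on $\Ec'$,
\[
\|mM-\Id\|\le|W-1|+CW(\Delta+1/k),\qquad\Theta\le Ck^{-1/2}(|x_J|+\sqrt\eta\,|b|).
\]
Given $\Fc_S$, each coordinate of $b$ is the scalar product of a column of $\Gamma'_J$ with the fixed vector $\Gamma'_SB_{SS}^{-1}x_S$. This vector has squared norm $1/\eta-1$, so $\sqrt\eta\,|b|\one_{\Ec'}$ has bounded moments of all orders. The claim now follows from Lemma~\ref{lem:W}.

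Finally, $H$ is independent of $x$, and $\|H\|_{9/8}\le C$ by \eqref{eq:G}. Hence $\E[HV|x]\le C\,\E[V^9|x]^{1/9}$ for every $V\ge0$. Applying this in \eqref{eq:two} proves both bounds.
\end{Proof}

Put $T_j(x)=w_j(x)+x_j|x|^2/m$, and let $x^{[i]}$ be $x$ with its $i$-th coordinate replaced by $0$. Since $\Psi$ is even in each coordinate, Taylor's formula gives, for $i\ne j$,
\[
T_j(x)-T_j(x^{[i]})=\frac1{2m}\int_0^{x_j}\!\!\int_0^{x_i}(x_i-s)\,\big(m^2\partial_i^2\partial_j^2\Psi+4\big)\,\dd s\,\dd t .
\]
Here the derivative is evaluated at $x$ with $(x_i,x_j)$ replaced by $(s,t)$. By Lemma~\ref{lem:four}, this difference has $L^2$ norm at most $C/(m\sqrt k)$. The Efron--Stein inequality, applied given $x_j$, yields
\[
\|T_j-\E[T_j|x_j]\|_2^2\le\sum_{i\ne j}\|T_j(x)-T_j(x^{[i]})\|_2^2\le\frac{Cn}{km^2}.
\]
Since $w_j$ is odd in $x_j$, the second bound of Lemma~\ref{lem:four} gives
\[
\Big\|w_j(x)-\frac m2x_j\,\partial_j^2\Psi(x^{[j]})\Big\|_2\le\frac Cm .
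\]
Therefore $\|\E[T_j|x_j]-c_jx_j\|_2\le C/m$ for some constant $c_j$. As $k\le C_0n$, the functions $e_j=T_j-c_jx_j$ satisfy $\|e_j\|_2\le C\sqrt{n/k}/m$.

Each $e_j$ is odd in $x_j$ and even in the other coordinates, so these functions are pairwise orthogonal. Since $\E[\rho_1x_j]=0$, Bessel's inequality gives
\begin{equation}\label{eq:last}
\Big|\E[\rho_1w(x)]+\frac1m\int|\gamma|^2\gamma\,\rho\,\dd\mu\Big|^2=\sum_j\E[\rho_1e_j]^2\le\frac{Cn}{km^2}.
\end{equation}

It remains to evaluate the leading term. The functions $\psi_j=\gamma_j(|\gamma|^2-n-\kappa+1)$ are orthogonal to one another and to all the $\gamma_i$. They have the common squared norm
\[
\|\psi_j\|_2^2=(n-1)(\kappa-1)+\int h^2(h^2-\kappa)^2\,\dd\nu .
\]
Since $\int|\gamma|^2\gamma_j\rho\,\dd\mu=\int\psi_j\rho\,\dd\mu$, the supremum of $|\int|\gamma|^2\gamma\rho\,\dd\mu|$ over residues of norm one is $\|\psi_1\|_2=\sqrt{(\kappa-1)n}+O(1)$. Combining this with \eqref{eq:w}, \eqref{eq:last} and $1/\P(\Ec)=1+O(m^{-4})$ proves \eqref{eq:exp} and \eqref{eq:sup}. \hfill$\square$

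\section{Explicit estimates in the Wishart case}\label{app:wishart}

We prove Proposition~\ref{prop:wishart}, first for $k\ge2$. Condition on the first row $x$, put $t=|x|^2$, and rotate so that $x$ lies along the first axis. Regress the first column of $\Gamma'$ on the others. The residual sum of squares $\chi$ has the law $\chi_k^2$. The coefficient vector $b$ is independent of $\chi$ and centered, and $\E|b|^2=(n-1)/(k-1)$ by the formula for the mean of an inverse Wishart matrix \cite{And}. The Sherman--Morrison formula gives $A^{-1}x=\sqrt t\,(t+\chi)^{-1}(1,-b)$. Hence
\begin{equation}\label{eq:wis}
\E[A^{-1}x\,|\,x]=x\,\E\frac1{t+\chi},\qquad\E[|A^{-1}x|^2\,|\,x]=\frac{m-2}{k-1}\,\E\frac t{(t+\chi)^2},
\end{equation}
where the expectations on the right are over $\chi$.

The density of $\chi$ is at most $1/2$, so $\E[t(t+\chi)^{-2}]\le1/2$. Thus $\E|\beta|^2\le m^2\E[f_1^2|A^{-1}x|^2]$ is finite for all $f\in L^2(\mu)$.

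If $f$ is even, changing the sign of a point preserves $A$ and $\mathbf f$. Averaging over these signs gives $\E|\beta|^2=m\E[f_1^2|A^{-1}x|^2]$ for all $k\ge0$, and $\bar\beta=\alpha=0$ for $k\ge2$. This proves (c). For $f=1$ it gives $\E|\beta|^2=\E\Tr A^{-1}=n\,\E[1/\chi^2_{k+1}]$, which is infinite for $k\le1$. This completes (a).

For (b), put $\omega(t)=m\E[1/(t+\chi)]$. By \eqref{eq:wis} and the orthogonality of $\rho$ to linear functions,
\[
\bar\beta-\alpha=\int x\,\big(\omega(|x|^2)-1\big)\rho(x)\,\dd\mu(x).
\]
Let $T$ have the law $\chi^2_{n+2}$ and be independent of $\chi$. Then $\int x_j^2F(|x|^2)\,\dd\mu=\E F(T)$ for every $F\ge0$, and $T+\chi$ has the law $\chi^2_{m+2}$. In particular $\E\omega(T)=1$. The functions $x_j(\omega(|x|^2)-1)$ are therefore orthogonal to one another and to linear functions, with squared norm $\Var\omega(T)$. So the supremum in (b) equals $\Var\omega(T)$.

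For the lower bound, note that $\Var T=2(n+2)$ and
\[
\Cov(T,\omega(T))=m\,\frac{n+2}{m+2}-(n+2)=-\frac{2(n+2)}{m+2},
\]
and apply the Cauchy--Schwarz inequality.

For the upper bound, $m/(T+\chi)$ is a symmetric function of $m+2$ independent Gaussian variables, and its variance is $2/(m-2)$. Its conditional expectation given $n+2$ of them is $\omega(T)$. By the Hoeffding decomposition, this conditioning multiplies the variance by at most $(n+2)/(m+2)$; this is the inequality of Dembo, Kagan and Shepp \cite{DKS}. Hence $\Var\omega(T)\le2(n+2)/(m^2-4)$. \hfill$\square$

\end{document}
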